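\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\bH{\mathbb{H}}
\newcommand\bK{\mathbb{K}}
\newcommand\F{\mathcal{F}}
\newcommand\D{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cR{\mathcal{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cI{\mathcal{I}}
\newcommand\cL{\mathcal{L}}
\newcommand\hD{\widehat{\mathcal{D}}}
\newcommand\hr{\widehat{\rho}}
\newcommand\bY{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf Minimax Prediction for Functional Time Series\\ Cut from a Seasonal Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

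\begin{document}
\maketitle

\begin{abstract}
Functional autoregressive (FAR) models are often fitted to curves obtained by cutting one seasonal signal at the same point of every cycle. Existing theory treats the fit as an ill-posed problem whose difficulty depends on the decay of the covariance eigenvalues. This paper determines the minimax prediction rate for such data. For periodically correlated Gaussian signals of Sobolev type observed over $n$ cycles, the excess mean squared prediction error has exact order $n^{-2/(2+1/s+1/m)}$. Here $s$ measures how smoothly the dynamics vary over the cycle and $m$ how fast the memory decays. The eigenvalue decay does not enter the exponent. The rate is attained by Yule--Walker equations pooled over the position of the cut. For the error averaged over the cycle, a penalized criterion selects the order and adapts to $s$ and $m$ without logarithmic loss. The reason is an oracle inequality: an infinite-dimensional model with $p$ lags and $k$ seasonal harmonics costs only $pk/n$. The usual approach can be far from optimal. If information arrives at the cut, the curves follow no FAR model with bounded operators. If moreover $s\ge1/2$, Tikhonov and principal component estimators of any fixed order have error at least of order $n^{-1/2}$, even with oracle tuning, while the optimal exponent can be arbitrarily close to one.
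\end{abstract}

\section{Introduction}

Many functional time series are pieces of a single record. Daily curves of electricity load, traffic or pollution are made by cutting a continuous signal at midnight. The signal is not stationary, but its law repeats from day to day, so the curves form a stationary sequence. Forecasting such a signal over an interval was a founding motivation of the functional autoregressive (FAR) model; see Bosq (2000), Antoniadis et al.\ (2006) and Aue et al.\ (2015).

Estimation in this model is regarded as an inverse problem. The covariance operator in the Yule--Walker equation is compact, and its inverse is stabilized by truncation (Mas, 2007) or by Tikhonov regularization (Caponera and Panaretos, 2022; Mollenhauer et al., 2022; Zhao, 2026). Niu et al.\ (2025) combine the two devices for models of order $p$. They assume a Picard condition, decompose the prediction error, apply the method to a segmented sensor record, and leave the choice of $p$ open. The sharpest optimality result we know is that of Mas and Roche (2026). They show that a ridge estimator is minimax for FAR(1) models with a regular Hilbert--Schmidt operator, at a rate that depends on the eigenvalue decay.

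This theory does not use the fact that each curve continues the previous one. It therefore does not tell us how well a seasonal signal can be forecast, or whether a regularized FAR predictor comes close. This paper answers both questions for Gaussian signals of Sobolev type, and makes three contributions.

First, we construct an estimator that uses every position of the cut and is essentially unregularized. A model with $p$ lags and $k$ seasonal harmonics has infinitely many parameters, but its estimation error is only of order $pk/n$. Theorem~\ref{thm:oracle} is an oracle inequality for a data-driven choice of $p$ and $k$. It needs no source condition, eigenvalue gap, mixing condition or finite true order.

Second, we obtain the minimax rate. If the best predictor is $s$-H\"older as a function of the time of day, and its tail beyond lag $p$ is of size $p^{-m}$, the rate is
\begin{equation}\label{eq:rate}
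r_n=n^{-2/(2+1/s+1/m)}.
\end{equation}
This holds for all $s,m>0$ and every admissible eigenvalue decay, both at a fixed cut and on average over the cycle (Theorem~\ref{thm:minimax}). It is the rate of an ordinary, well-posed nonparametric problem in two variables, the time of day and the lag.

Third, we show that the standard estimators miss this rate by a power of $n$. At a cut where information arrives, the Picard condition fails, and no Sobolev space restores it (Proposition~\ref{prop:nofar}). For $s\ge1/2$, every monotone spectral regularization of fixed order then has error at least of order $n^{-1/2}$, however it is tuned (Theorem~\ref{thm:barrier}). For signals with finite memory the optimal rate is $n^{-2s/(2s+1)}$, which is faster whenever $s>1/2$.

Several ingredients have earlier sources. Harmonic expansions of periodic autoregressive coefficients go back to Jones and Brelsford (1967), and the corresponding filters appear in Gardner (1993); see also Hurd and Miamee (2007). Local fitting in time is familiar from Dahlhaus (1997). Growing orders for scalar stationary sequences were studied by Shibata (1980) and Goldenshluger and Zeevi (2001). Our selection argument follows Barron et al.\ (1999) and Baraud et al.\ (2001). We iterate the noncommutative Khintchine inequality as in Haagerup and Pisier (1993), and we use the martingale property of successive forecasts (Samuelson, 1965). The new difficulty is that each window holds infinitely many regressors, with variances tending to zero. We know of no earlier minimax result for predicting periodically correlated signals in continuous time.

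Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:est} constructs the estimators and gives an example. Section~\ref{sec:results} states the main results, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for $L^2$, Euclidean and operator norms, $\|\cdot\|_{\mathcal S}$ for the Hilbert--Schmidt norm, and $h\otimes h'=\langle h,\cdot\rangle h'$. Translations are $\tau_ta=a(\cdot-t)$, and $a^\wedge(\omega)=\int a(t)e^{-\imath\omega t}dt$. The Sobolev space $H^r$ on $\R$ has squared norm $(2\pi)^{-1}\int|a^\wedge(\omega)|^2(1+\omega^2)^rd\omega$.

Fix $\beta>1/2$ and put $f(\omega)=(1+\omega^2)^{-\beta}$. Linear filters will be elements of $\bH=H^{-\beta}$, whose norm is written $\|\cdot\|_-$. For a closed interval $I$, let $\bH_I$ be the subspace of filters supported in $I$. It is the closed span of the Dirac masses $\delta_t$, $t\in I$. A \emph{kernel} assigns a filter to each forecast horizon $u\in[0,1]$. Kernels belong to $\bK=L^2([0,1];\bH)$, whose norm is also written $\|\cdot\|_-$, and $\bK_p=L^2([0,1];\bH_{[-p,0]})$.

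For $s>0$ and $\ell=\lceil s\rceil-1$, the $C^s$ norm is the sum of the supremum norms of the derivatives up to order $\ell$ and the $(s-\ell)$-H\"older constant of the last one. The positive constants $c,C$ may change between lines.

\subsection{Functional Autoregression of a Seasonal Signal}

Let $\xi$ be a centered Gaussian process on $\R$ with continuous paths, and put $\xi(a)=\int a(t)\xi(t)dt$. We call $\xi$ a \emph{seasonal signal} if $\xi(\cdot+1)$ has the same law as $\xi$ and, for some $M\ge1$,
\begin{equation}\label{eq:sobolev}
M^{-1}\|a\|_-^2\le\E\,\xi(a)^2\le M\|a\|_-^2,\qquad a\in C_c^\infty(\R).
\end{equation}
Then $\xi(a)$ is defined for all $a\in\bH$, and $\xi(\delta_t)=\xi(t)$. We set $\xi_t(a)=\xi(\tau_ta)$.

Condition (\ref{eq:sobolev}) says that the covariance is comparable to a Mat\'ern covariance. It is preserved by smooth positive periodic modulation of the amplitude, by smooth changes of time that commute with the unit shift, and by adding independent seasonal signals.

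Let $\F_t$ be generated by the signal up to time $t$. For each $x\in\bH$ there is a unique $\Pi_tx\in\bH_{(-\infty,0]}$ with $\E[\xi_t(x)\mid\F_t]=\xi_t(\Pi_tx)$, and $\|\Pi_tx\|_-\le M\|x\|_-$. With $\rho_t(u)=\Pi_t\delta_u$ we obtain
\begin{equation}\label{eq:model}
\xi(t+u)=\xi_t(\rho_t(u))+\varepsilon_t(u),\qquad u\in[0,1],
\end{equation}
where $\varepsilon_t$ is independent of $\F_t$ and $\rho_{t+1}=\rho_t\in\bK$. At integer times, (\ref{eq:model}) is a functional autoregression with i.i.d.\ innovations. Its order may be infinite, and its kernel may be a distribution.

The excess mean squared prediction error of a kernel $a\in\bK$, used at time of day $\theta$, is
\[
\cR_\theta(a)=\int_0^1\E\,\xi_\theta\big(a(u)-\rho_\theta(u)\big)^2du.
\]
It lies between $M^{-1}\|a-\rho_\theta\|_-^2$ and $M\|a-\rho_\theta\|_-^2$. For a periodic family $(a_\theta)$ we put $\overline\cR(a)=\int_0^1\cR_\theta(a_\theta)d\theta$. Estimators are substituted into these functionals. Thus, as in Shibata (1980), a forecast is assessed on an independent realization. The benchmark is the best forecast from the entire past.

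\subsection{The Yule--Walker Equations}

For real $t$ and an integer $p\ge1$, let $Y_t$ and $X_{t+1}$ be the restrictions of $\xi(t+\cdot)$ to $[-p,0]$ and $[0,1]$. For integer $t$, the $X_t$ are the usual curves and $Y_t$ stacks $p$ of them. Put $\D_\theta=\E[Y_\theta\otimes Y_\theta]$ and $\cE_\theta=\E[Y_\theta\otimes X_{\theta+1}]$. The eigenvalues of $\D_\theta$ satisfy $\lambda_j\asymp j^{-2\beta}$, by (\ref{eq:sobolev}) and the approximation numbers of Sobolev embeddings (Edmunds and Triebel, 1996).

Identify a kernel $a$ with the operator that sends $y$ to $u\mapsto\langle a(u),y\rangle$. If $\rho_\theta\in\bK_p$, then
\begin{equation}\label{eq:YW}
\cE_\theta=\rho_\theta\D_\theta.
\end{equation}
There is one such equation for every $\theta$. The usual FAR analysis uses only $\theta=0$.

\section{The Yule--Walker Estimation}\label{sec:est}

\subsection{Existence and Regularization}

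Call the cut at $0$ \emph{informative} if, for some $x\in C_c^\infty(0,1)$,
\begin{equation}\label{eq:news}
\cI(h):=\E\big(\E[\xi(x)\mid\F_0]-\E[\xi(x)\mid\F_{-h}]\big)^2\asymp h\quad\text{as }h\downarrow0.
\end{equation}
In words, the last moments before the cut improve the forecast in proportion to their duration. The function $t\mapsto\Var\E[\xi(x)\mid\F_t]$ is nondecreasing, and (\ref{eq:news}) holds if it has a finite positive derivative at the cut.

\begin{proposition}\label{prop:nofar}
Let $\xi$ be a seasonal signal with an informative cut at $0$. Then the curves $(X_t)_{t\in\mathbb Z}$ follow no FAR model of finite order with bounded operators and innovations independent of the past. This holds in $L^2[0,1]$ and in every space $H^r[0,1]$, $r>0$, that contains the curves.
\end{proposition}

In particular, the Picard condition of Niu et al.\ (2025) fails, and the model of Mas and Roche (2026) does not contain such data. A special case is familiar: Bosq (2000) represents the Ornstein--Uhlenbeck process as a FAR(1) process after adding an atom at the endpoint to Lebesgue measure.

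The usual estimators can still be computed. Let $\hD=n^{-1}\sum_{t=1}^nY_t\otimes Y_t$ have eigenpairs $(\widehat\lambda_j,\widehat\nu_j)$ in decreasing order, and let $\widehat\cE=n^{-1}\sum_{t=1}^nY_t\otimes X_{t+1}$. A \emph{monotone spectral estimator} is
\begin{equation}\label{eq:spectral}
\hr_\pi=\widehat\cE\sum_{j:\widehat\lambda_j>0}\frac{\pi_j}{\widehat\lambda_j}\,\widehat\nu_j\otimes\widehat\nu_j,\qquad1\ge\pi_1\ge\pi_2\ge\dots\ge0.
\end{equation}
This covers truncation, ridge regression, and the weights $\pi_j=\widehat\lambda_j^2(\widehat\lambda_j^2+\alpha)^{-1}1\{j\le k\}$ of Niu et al.\ (2025).

\subsection{The Pooled Estimators and Predictor}

Suppose that $\xi$ is observed on $[-n,n+1]$. A \emph{design} consists of a $1$-periodic weight $w\ge0$ with $\int_0^1w=1$, and $1$-periodic functions $\varphi_1,\dots,\varphi_J$ that are orthonormal in $L^2([0,1],w)$. The model of order $p$ consists of the families
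\[
a_\theta=\sum_{j=1}^J\varphi_j(\theta)a_j,\qquad a_j\in L^2([0,1]\times[-p,0]).
\]
The pooled estimator minimizes, over this model,
\[
\cL_n(a)=\frac1n\int_0^nw(t)\|X_{t+1}-a_tY_t\|^2dt+\alpha_n\sum_j\|a_j\|^2,\qquad\alpha_n=n^{-\log n}.
\]
Its coefficients solve the pooled Yule--Walker equations $\sum_i\widehat a_i\hD_{ij}+\alpha_n\widehat a_j=\widehat\cE_j$, where
\[
\hD_{ij}=\frac1n\int_0^nw\varphi_i\varphi_j\,Y_t\otimes Y_t\,dt,\qquad
\widehat\cE_j=\frac1n\int_0^nw\varphi_j\,Y_t\otimes X_{t+1}\,dt.
\]
The forecast issued at time $t$ is $\widehat a_tY_t$. The number $\alpha_n$ is smaller than every power of $1/n$ and is not tuned. We use two designs.

\emph{Harmonic design.} Take $w=1$ and the orthonormal trigonometric functions of degree at most $k$, and call the estimator $\hr^{\,p,k}$. Among powers of two $p,k$ with $pk\le n/\log^5n$, choose the pair minimizing
\begin{equation}\label{eq:select}
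\cL_n(\hr^{\,p,k})+\kappa\,\frac{pk}n,
\end{equation}
where $\kappa>0$. The resulting estimator is denoted by $\hr$.

\emph{Local design.} Let $w$ be uniform on $[-\Delta,\Delta]$ modulo $1$, and let the $\varphi_j$ be the normalized Legendre polynomials in $\theta/\Delta$ of degree at most $\ell$. The value of the estimator at $\theta=0$ is denoted by $\hr^{\,\rm loc}$.

\subsection{Example}

Let $\xi$ be the periodic Ornstein--Uhlenbeck process
\[
d\xi(t)=-\gamma(t)\xi(t)dt+\sigma(t)dW(t),
\]
with $\gamma,\sigma$ smooth and $1$-periodic, $\sigma>0$ and $\int_0^1\gamma>0$. Then $\xi(a)=\int\sigma y\,dW$, where $-y'+\gamma y=a$. The map $y\mapsto a$ is an isomorphism from $L^2$ to $H^{-1}$, so (\ref{eq:sobolev}) holds with $\beta=1$. The kernel is
\[
\rho_\theta(u)=\exp\Big(-\int_\theta^{\theta+u}\gamma\Big)\delta_0,
\]
which is smooth in $\theta$. For $a=x\ge0$, $x\ne0$, we have $\cI(h)=\int_{-h}^0\sigma^2y^2\asymp h$. The same calculation shows that every cut is informative.

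For this signal, the results below give error at least $cn^{-1/2}$ for every estimator (\ref{eq:spectral}). The selected estimator $\hr$, which does not use the form of the model, has error $O(n^{-1+\epsilon})$ for every $\epsilon>0$.

\section{Asymptotic Results}\label{sec:results}

\subsection{Model Assumptions}

The oracle inequality holds for every seasonal signal. To derive rates we use two further conditions.

\begin{assumption}\label{ass:smooth}
The map $\theta\mapsto\rho_\theta\in\bK$ has $C^s$ norm at most $L$, where $0<s<\infty$.
\end{assumption}

\begin{assumption}\label{ass:memory}
For all $\theta$ and all integers $p\ge1$, $\dist(\rho_\theta,\bK_p)\le Lp^{-m}$. The value $m=\infty$ means that $\rho_\theta\in\bK_{p_0}$ for all $\theta$, with a fixed integer $p_0\ge1$.
\end{assumption}

Let $\mathcal P$ be the class of seasonal signals with constants $(\beta,M)$ that satisfy both assumptions.

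Assumption~\ref{ass:smooth} concerns the dependence on the time of day. It allows each $\rho_\theta(u)$ to contain point masses and other singularities. A sufficient condition can be read from the covariance. Let $Q_\theta$ be the operator on $\bH$ that represents the form $\E[\xi_\theta(a)\xi_\theta(a')]$, and let $P$ be the orthogonal projector onto $\bH_{(-\infty,0]}$. Then $\Pi_\theta=(PQ_\theta P)^{-1}PQ_\theta$, with the inverse taken on the range of $P$. Hence $\theta\mapsto\rho_\theta$ is $C^s$ whenever $\theta\mapsto Q_\theta$ is $C^s$ in operator norm.

\subsection{Mean Squared Prediction Error}

Let $B(p,k)$ be the infimum of $\int_0^1\|\rho_\theta-a_\theta\|_-^2d\theta$ over trigonometric polynomials $a_\theta$ of degree at most $k$ with coefficients in $\bK_p$.

\begin{theorem}\label{thm:oracle}
There are $\kappa_0,n_0,C$, depending only on $\beta$ and $M$, with the following property. For every seasonal signal, every $\kappa\ge\kappa_0$ and $n\ge n_0$, and all integers $p,k\ge1$ with $4pk\le n/\log^5n$,
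\[
\E\,\overline\cR(\hr)\le C\Big\{B(p,k)+\kappa\,\frac{pk}n+\frac{\log^4n}n\Big\}.
\]
\end{theorem}

The bound contains neither a regularization bias nor an effective dimension that depends on the eigenvalues. Once the window slides, its component at frequency $\omega$ interacts only with the residual at frequencies within about $2\pi k$ of $\omega$. The residual has finite total power, so the variances of all coefficients add up to order $pk/n$. The bias is negligible because successive forecasts form a martingale, which forces some regularity on the kernel.

\subsection{Minimax Rate}

Recall $r_n$ from (\ref{eq:rate}).

\begin{theorem}\label{thm:minimax}
Let $\beta>1/2$, $0<s<\infty$ and $0<m\le\infty$. The following hold for all large $n$, with $c,C$ independent of $n$.

(i) For each fixed $\kappa\ge\kappa_0$, $\ \sup_{\mathcal P}\E\,\overline\cR(\hr)\le Cr_n$.

(ii) Take the local design with $\ell=\lceil s\rceil-1$, $\Delta=r_n^{1/(2s)}$ and order $p+1$, where $p=\lceil r_n^{-1/(2m)}\rceil$, or $p=p_0$ if $m=\infty$. Then $\ \sup_{\mathcal P}\E\,\cR_0(\hr^{\,\rm loc})\le Cr_n$.

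(iii) If $M$ and $L$ are sufficiently large, depending on $\beta,s,m$, then
\[
\inf_{\widetilde\rho}\sup_{\mathcal P}\E\,\overline\cR(\widetilde\rho)\ge cr_n
\qquad\text{and}\qquad
\inf_{\widetilde\rho}\sup_{\mathcal P}\E\,\cR_0(\widetilde\rho)\ge cr_n,
\]
where the infima range over all estimators of the kernel from the observed record.
\end{theorem}

\begin{remark}
The estimator in (i) does not use $s$, $m$, $L$ or $p_0$. For the purpose of prediction, (\ref{eq:select}) therefore settles the choice of the order in this setting; Kokoszka and Reimherr (2013) treat the different problem of testing a finite order. The constants $\beta$ and $M$ enter only through the threshold $\kappa_0$. Any sequence $\kappa=\kappa_n\to\infty$ removes this dependence, at the cost of at most a factor $\kappa_n$.
\end{remark}

\subsection{The Limit of Spectral Regularization}

\begin{theorem}\label{thm:barrier}
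Let $\xi$ be a seasonal signal with an informative cut at $0$, and let Assumption~\ref{ass:smooth} hold with $s\ge1/2$. For every fixed order $p$ there is $c>0$ such that
\[
\P\Big(\inf_\pi\cR_0(\hr_\pi)\ge cn^{-1/2}\Big)\to1,
\]
where the infimum ranges over all the weights in (\ref{eq:spectral}).
\end{theorem}

The bound applies to each individual signal. Since the infimum is inside the probability, the weights may depend on both the data and the true law. Cross-validation cannot avoid the bound, and neither can interpolation of the data.

A filter that resolves time at scale $h$ misses the information in the last $h$ units before the cut, which costs $h$. Estimating such a filter from a single cut per cycle costs $1/(nh)$. The sum is at least of order $n^{-1/2}$, for every $\beta$.

\section{Conclusion}\label{sec:concl}

For curves cut from a seasonal signal, the decay of the covariance eigenvalues does not determine the rate of prediction. The rate is set by the smoothness of the seasonality and the length of the memory. Pooling the Yule--Walker equations over the position of the cut attains it, whereas spectral regularization at one cut can lose almost a factor $\sqrt n$.

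The results concern centered, scalar Gaussian signals that are observed continuously. Adaptation is proved for the error averaged over the cycle, while the estimator for a fixed cut uses $s$ and $m$. Theorem~\ref{thm:barrier} does not cover orders that grow with $n$. Measurement noise, non-Gaussian signals and numerical performance are not examined.

\appendix

\section{Auxiliary Results}

A prime denotes an independent copy, and $\E'$ denotes expectation over that copy. We use the following standard Gaussian facts.

\begin{itemize}
\item[(G1)] For a bilinear form $b$, Wick's formula gives $\Var b(\xi,\xi)\le2\E\,b(\xi,\xi')^2$. If $b$ is Hilbert-valued and $S=\|b(\xi,\xi)\|$, Poincar\'e's inequality gives
\[
\Var S\le2\E\sup_{\|v\|\le1}\E'\big\{\langle b(\xi',\xi),v\rangle^2+\langle b(\xi,\xi'),v\rangle^2\big\}.
\]
\item[(G2)] If $T$ is a centered Gaussian operator, then $T^*T-T'^*T'$ has the law of $T^*T'+T'^*T$. By Jensen's inequality, the moments of any norm of $T^*T-\E T^*T$ are bounded by those of $2T^*T'$, provided the norm is invariant under adjoints.
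\item[(G3)] For a centered Gaussian Hilbert--Schmidt operator $T$ and an integer $q\ge1$, the noncommutative Khintchine inequality (Lust-Piquard, 1986; Buchholz, 2001) states that
\[
\E\tr(T^*T)^q\le(Cq)^q\big\{\tr(\E T^*T)^q+\tr(\E TT^*)^q\big\}.
\]
\item[(G4)] If $Z$ has independent standard normal entries, then $\E\|AZB\|\le\|A\|\|B\|_{\mathcal S}+\|A\|_{\mathcal S}\|B\|$. If $Z$ is $n\times N$ with $N\ge n$, its smallest singular value is at least $\sqrt N-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$. See Ledoux and Talagrand (1991) and Davidson and Szarek (2001).
\end{itemize}

Fix a smooth probability density $K$ supported in $[-1,0]$, and put $K_h=h^{-1}K(\cdot/h)$. Fix an integer $r_0\ge\beta$, with $r_0\ge\beta+s$ when $s$ is specified. Let $\psi$ be the $r_0$-th derivative of a function in $C_c^\infty(0,1)$, normalized so that $\|\psi\|=1$. \emph{Bumps at scale $1/k$} are translates of $k^{1/2}\psi(k\,\cdot)$ that live on disjoint intervals of length $1/k$.

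\begin{lemma}\label{lem:sob}
The following hold with constants independent of $p\ge1$, $k\ge1$ and $0<h\le1$.

(i) If $a\in\bH_{[-p,0]}$, then $|a^\wedge(\omega)|^2f(\omega)\le Cp\|a\|_-^2$.

(ii) If $a_i\in\bH_{[-p,0]}$, then $\|\sum_{i\in\mathbb Z}\tau_ia_i\|_-^2\le Cp\sum_i\|a_i\|_-^2$.

(iii) If $\psi_l$ are bumps at scale $1/k$ and $g=\sum_lc_l\psi_l$, then $\|g\|_{H^r}\le Ck^r\|(c_l)\|$ for $|r|\le r_0$, and $\|g\|_-\ge ck^{-\beta}\|(c_l)\|$.

(iv) If $a\in L^2(-\infty,0]$, then $\dist(a,\bH_{(-\infty,-h]})\le Ch^\beta\|a\|$, the distance being taken in $\bH$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to one near $[-p,0]$ and supported in $[-p-1,1]$, with derivatives bounded uniformly in $p$. Part (i) follows by duality from $\|\chi e^{-\imath\omega\cdot}\|_{H^\beta}^2\le Cp/f(\omega)$. Part (ii) is dual to $\sum_i\|y\,\tau_i\chi\|_{H^\beta}^2\le Cp\|y\|_{H^\beta}^2$. This holds for integer exponents by Leibniz's rule, and in general by interpolation.

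In (iii), the case $r=r_0$ follows from the disjointness of the supports. The case $r=-r_0$ follows because $g$ is the $r_0$-th derivative of a function of norm $Ck^{-r_0}\|(c_l)\|$. H\"older's inequality gives the intermediate cases, and $\|g\|^2\le\|g\|_-\|g\|_{H^\beta}$ gives the lower bound.

For (iv), let $\gamma(t)=t^{\beta-1}e^{-t}/\Gamma(\beta)$ for $t>0$, and $\gamma(t)=0$ otherwise. Convolution with $\gamma(-\cdot)$ is an isometry of $\bH$ onto $L^2$ that carries $\bH_{(-\infty,t]}$ onto $L^2(-\infty,t]$. The distance is thus the norm of $\gamma(-\cdot)*a$ in $L^2[-h,0]$. This is at most $\|a\|\int_0^h\gamma$.
\end{proof}

\section{Proofs of the Upper Bounds}

Write $\alpha=\alpha_n$. Throughout this appendix $n$ is large, and constants depend only on $\beta$ and $M$, until the proof of Theorem~\ref{thm:minimax}.

\subsection{The pooled covariance operator}

Fix a design and allow the order to depend on $j$. Let $\cM$ be the space of families of filters $a_\theta=\sum_j\varphi_j(\theta)a_j$ with $a_j\in L^2[-p_j,0]$ and $p_j\ge1$. Give it the Hilbert norm
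\[
\|a\|_\alpha^2=\sum_j\big(\|a_j\|_-^2+\alpha\|a_j\|^2\big).
\]
Put $d=\sup_\theta w(\theta)\sum_jp_j\varphi_j(\theta)^2$. Integrating over $\theta$ shows that $\sum_jp_j\le d$. Define $T:\cM\to L^2[0,n]$ and $e_u\in L^2[0,n]$ by
\[
(Ta)(t)=\sqrt{w(t)/n}\;\xi_t(a_t),\qquad e_u(t)=\sqrt{w(t)/n}\;\varepsilon_t(u).
\]
Adjoints and operator norms refer to $\|\cdot\|_\alpha$.

\begin{lemma}\label{lem:key}
Suppose that $d\le6n/\log^5n$.

(i) $\E\|T^*y\|^2\le C(d/n)\|y\|^2$ for every nonrandom $y\in L^2[0,n]$.

(ii) $\E\|T\|^2\le C$. Outside an event of probability at most $\exp(-c\log^{5/2}n)$,
\begin{equation}\label{eq:coercive}
\|Ta\|^2+\alpha\sum_j\|a_j\|^2\ge\frac{\|a\|_\alpha^2}{2M}\qquad\text{for all }a\in\cM.
\end{equation}

(iii) For $u\in[0,1]$, the variable $S_u=\|T^*e_u\|_\alpha$ satisfies $\E S_u^2\le Cd/n$ and $\Var S_u\le C\log^2n/n$.
\end{lemma}

\begin{proof}
(i) For $y\in L^2[0,n]$, extended by zero, let $y_j=\sqrt{w/n}\,\varphi_jy$. Then $\langle y,Ta\rangle=\xi(\sum_jy_j*a_j)$, so (\ref{eq:sobolev}) gives
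\begin{equation}\label{eq:basic}
\E\langle y,Ta\rangle^2\le\frac M{2\pi}\int\Big|\sum_jy_j^\wedge(\omega)a_j^\wedge(\omega)\Big|^2f(\omega)d\omega.
\end{equation}
Take an orthonormal basis of $\cM$ of the form $(\varphi_jv_{jl})$. By Lemma~\ref{lem:sob}(i), $f(\omega)\sum_l|v_{jl}^\wedge(\omega)|^2\le Cp_j$. Summing (\ref{eq:basic}) over the basis gives
\[
\E\|T^*y\|^2\le C\sum_jp_j\|y_j\|^2\le C(d/n)\|y\|^2.
\]

(ii) \emph{Step 1: a bound at each frequency.} Complexify the spaces and put $G_\omega y=(y_j^\wedge(\omega))_{j\le J}$. Bessel's inequality for the system $(\sqrt w\varphi_j)$ in $L^2[0,1]$ gives
\begin{equation}\label{eq:fold}
\|G_\omega y\|^2\le\frac1n\int_0^1\Big|\sum_{i=0}^{n-1}e^{-\imath\omega i}y(i+\theta)\Big|^2d\theta\le\|y\|^2.
\end{equation}
Let $V=G_\omega T$. By (i), $\|\E VV^*\|\le Cd/n$. By (\ref{eq:fold}) and Lemma~\ref{lem:sob}(ii),
\[
\E\|Va\|^2\le\frac{C\max_jp_j}n\int_0^1w(\theta)\|a_\theta\|_-^2d\theta\le C\frac dn\|a\|_\alpha^2.
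\]
Hence $\|\E V^*V\|\le Cd/n$ as well. Both operators have trace at most $CJd/n$, and (G3) yields
\begin{equation}\label{eq:freq}
\E\|G_\omega T\|^{2q}\le J(Cqd/n)^q.
\end{equation}

\emph{Step 2: integration over frequencies.} For $a\in\cM$, let $\mu_a$ be the measure with density $(2\pi)^{-1}f\sum_j|a_j^\wedge|^2$. Its mass is at most $\|a\|_\alpha^2$. The sum $\mu$ of these measures over an orthonormal basis does not depend on the basis. Comparison with the trace of the Mat\'ern covariance on $[-p_j,0]$ gives $\mu(\R)\le C\sum_jp_j/\alpha$. Thus
\[
N_0:=1+J\mu(\R)\le Cn^2/\alpha\le e^{2\log^2n}.
\]
Let $\Gamma=\E'[T'^*TT^*T']$. Apply (\ref{eq:basic}) to $T'$ with $y=Tv$, and sum over an orthonormal basis of vectors $v$. The result is
\[
\langle a,\Gamma a\rangle_\alpha\le M\int\|G_\omega T\|^2\mu_a(d\omega).
\]
Use this for an orthonormal basis of eigenvectors of $\Gamma$. Jensen's inequality gives $\tr\Gamma^q\le M^q\int\|G_\omega T\|^{2q}\mu(d\omega)$. By (\ref{eq:freq}),
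\begin{equation}\label{eq:Gamma}
\E\tr\Gamma^q\le N_0(Cqd/n)^q.
\end{equation}

\emph{Step 3: concentration.} Let $F=T^*T$ and $x=\{\E\tr(F-\E F)^{2q}\}^{1/(2q)}$. This is finite because $T$ is a Gaussian Hilbert--Schmidt operator. Apply (G2), and then (G3) to $T^*T'$ conditionally on $T$. The two covariance operators are $\Gamma$ and $T^*(\E TT^*)T$, and the latter is at most $C(d/n)F$ by (i). Therefore
\[
x\le C\sqrt{qd/n}\,(\E\tr F^q)^{1/(2q)}+Cq\sqrt{d/n}\,N_0^{1/(2q)}.
\]
We have $\tr F^q\le\tr F+\tr F^{2q}$, $\|\E F\|\le M$ and $\tr\E F\le MN_0$. It follows that
\[
(\E\tr F^q)^{1/(2q)}\le x+2MN_0^{1/(2q)}.
\]
Take $q=\lfloor c_1\log^{5/2}n\rfloor$ with $c_1$ small. The term in $x$ on the right can then be absorbed, and $x\le N_0^{1/(2q)}/(2eM)$. This gives $\E\|T\|^2\le C$ and
\[
\P\{\|F-\E F\|>1/(2M)\}\le N_0e^{-2q}.
\]
Since $\E\|Ta\|^2\ge M^{-1}\sum_j\|a_j\|_-^2$, inequality (\ref{eq:coercive}) holds outside this event.

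(iii) Since $\varepsilon_t$ is independent of $\F_t$, the vector $T^*e_u$ is centered. By (G1) and (i),
\[
\E S_u^2\le2\E\|T^*e_u'\|^2\le Cd/n.
\]
The variables $\varepsilon_t(u)$ have bounded variance and are independent at times that differ by at least one. Hence $\E\langle y,e_u\rangle^2\le C\|y\|^2/n$, and (\ref{eq:fold}) gives $\E\|G_\omega e_u\|^2\le C/n$.

We now use the second part of (G1). Its first term is at most $C\E\|T\|^2/n\le C/n$. For the second, let $\|a\|_\alpha=1$, so that $\mu_a\le\mu$. By (\ref{eq:basic}) and Jensen's inequality,
\[
\E'\langle e_u,T'a\rangle^2\le M\int\|G_\omega e_u\|^2\mu_a(d\omega)\le M\Big(\int\|G_\omega e_u\|^{2q}\mu(d\omega)\Big)^{1/q}.
\]
The right side does not depend on $a$. By the equivalence of Gaussian moments, its expectation is at most $CqN_0^{1/q}/n$. Take $q=\lceil\log^2n\rceil$.
\end{proof}

\subsection{The ridge bias is negligible}

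\begin{lemma}\label{lem:approx}
Suppose that $J\le n$, and that each $w\varphi_j$ has supremum norm and total variation over a period at most $n^2$. Let $B$ be the infimum of $\int_0^1w\|\rho_\theta-\sum_j\varphi_j(\theta)a_j\|_-^2d\theta$ over $a_j\in\bK_p$. Then the model of order $p+1$ contains a family $\bar a$ with
\[
\int_0^1w(\theta)\|\rho_\theta-\bar a_\theta\|_-^2d\theta+\alpha\sum_j\|\bar a_j\|^2\le2B+\frac1n.
\]
\end{lemma}

\begin{proof}
Put $\eta=\min(1/2,\beta-1/2)$, so that $\|\delta_h-\delta_0\|_-\le Ch^\eta$ for $0<h\le1$. With $v=\theta+u$,
\begin{align*}
\xi_\theta\big(\tau_h\rho_{\theta+h}(u)-\rho_\theta(u)\big)
={}&\E[\xi(v+h)-\xi(v)\mid\F_{\theta+h}]\\
&+\big(\E[\xi(v)\mid\F_{\theta+h}]-\E[\xi(v)\mid\F_\theta]\big).
\end{align*}
The first term has variance at most $Ch^{2\eta}$. The second has variance $V_v(\theta+h)-V_v(\theta)$, where $V_v(t)=\Var\E[\xi(v)\mid\F_t]$ is nondecreasing and bounded by $C$. For fixed $v$, this increment has integral at most $Ch$ over $\theta\in\R$. Integrating over $v\in[0,2]$ gives
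\[
\int_0^1\|\tau_h\rho_{\theta+h}-\rho_\theta\|_-^2d\theta\le Ch^{2\eta}.
\]
Let $\chi=w\varphi_j$ and $\rho^{(j)}=\int_0^1\chi(\theta)\rho_\theta d\theta$. By periodicity,
\[
\tau_h\rho^{(j)}-\rho^{(j)}=\int_0^1\chi(\theta+h)(\tau_h\rho_{\theta+h}-\rho_\theta)d\theta+\int_0^1\{\chi(\theta+h)-\chi(\theta)\}\rho_\theta d\theta.
\]
This has norm at most $Cn^2h^\eta$, and hence so does $K_h*\rho^{(j)}-\rho^{(j)}$.

By orthogonality, $B$ is attained when $a_j$ is the projection of $\rho^{(j)}$ onto $\bK_p$, and then $\sum_j\|a_j\|_-^2\le C$. Set $\bar a_j=K_h*a_j$, which is supported in $[-p-1,0]$. Then
\[
\|\bar a_j-\rho^{(j)}\|_-\le\|a_j-\rho^{(j)}\|_-+Cn^2h^\eta,\qquad\|\bar a_j\|\le Ch^{-\beta}\|a_j\|_-.
\]
The quantity to be bounded is therefore at most $2B+Cn^5h^{2\eta}+C\alpha h^{-2\beta}$. Take $h=n^{-4/\eta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

We apply $T$ at each horizon $u$ and integrate squared norms over $u$. We use the same formula for $T$ on the family $\rho$, and write $\|a\|^2=\sum_j\|a_j\|^2$. Then
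\[
\cL_n(a)=\|e+T(\rho-a)\|^2+\alpha\|a\|^2.
\]
Choose powers of two $p^*\in(p,2p]$ and $k^*\in[k,2k)$. By Lemma~\ref{lem:approx}, the model $(p^*,k^*)$ contains a nonrandom $\bar a$ for which
\[
Z:=\|T(\rho-\bar a)\|^2+\alpha\|\bar a\|^2\quad\text{satisfies}\quad\E Z\le C\{B(p,k)+1/n\}.
\]

Let $\mathfrak m=(p',k')$ be any candidate. The sum of the models $\mathfrak m$ and $(p^*,k^*)$ is a space of the kind in Lemma~\ref{lem:key}, with $d\le3(p^*k^*+p'k')$. Let $S_{\mathfrak m,u}$ be the variable of Lemma~\ref{lem:key}(iii) for this space, and let $S_{\mathfrak m}^2=\int_0^1S_{\mathfrak m,u}^2du$. Let $\Omega$ be the event that (\ref{eq:coercive}) holds for all these spaces. There are at most $C\log^2n$ of them.

Take $a$ in the model $\mathfrak m$, and put $v=a-\bar a$ and $Q=\|Tv\|^2+\alpha\|v\|^2$. Expanding the squares gives, on $\Omega$,
\begin{equation}\label{eq:expand}
\cL_n(a)-\cL_n(\bar a)\ge Q-2\sqrt{ZQ}-2S_{\mathfrak m}\|v\|_\alpha\ge\frac{\|v\|_\alpha^2}{8M}-2Z-8MS_{\mathfrak m}^2.
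\end{equation}
Let $\widehat{\mathfrak m}=(\widehat p,\widehat k)$ be the selected pair. By its definition and (\ref{eq:expand}), on $\Omega$,
\[
\frac{\|\hr-\bar a\|_\alpha^2}{8M}\le2Z+8MS_{\widehat{\mathfrak m}}^2+\kappa\,\frac{p^*k^*-\widehat p\,\widehat k}n.
\]
Lemma~\ref{lem:key}(iii) shows that
\[
S_{\widehat{\mathfrak m}}^2\le C_1\frac{p^*k^*+\widehat p\,\widehat k}n+2\sum_{\mathfrak m}\int_0^1(S_{\mathfrak m,u}-\E S_{\mathfrak m,u})^2du,
\]
and that the last sum has expectation at most $C\log^4n/n$. If $\kappa\ge\kappa_0:=8MC_1$, the total coefficient of $\widehat p\,\widehat k$ is nonpositive. The triangle inequality now bounds $\E[\overline\cR(\hr)1_\Omega]$ as claimed.

Finally, every pooled estimator satisfies $\alpha\|\hr\|^2\le\cL_n(0)$. Since $\|\cdot\|_-\le\|\cdot\|$ and $\E\cL_n(0)^2\le C$,
\[
\E[\overline\cR(\hr)1_{\Omega^c}]\le C\alpha^{-1}\P(\Omega^c)^{1/2}=o(1/n).\qquad\square
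\]

\subsection{Proof of Theorem~\ref{thm:minimax}(i) and (ii)}

Take $p$ as in (ii) and $k=\lceil r_n^{-1/(2s)}\rceil$. Then $pk\asymp nr_n$ and $\dist(\rho_\theta,\bK_p)^2\le Cr_n$.

(i) By Jackson's inequality, the Fourier partial sum of degree $k$ approximates $\rho_\theta$ with squared $L^2$ error at most $Ck^{-2s}$. Projecting its coefficients onto $\bK_p$ gives $B(p,k)\le Cr_n$. Apply Theorem~\ref{thm:oracle}.

(ii) For the local design, $d\le(\ell+1)^2(p+1)/\Delta\le Cnr_n$. Let $t_\theta$ be the Taylor polynomial of $\rho_\theta$ at $0$, of degree $\ell$. Then $\|\rho_\theta-t_\theta\|_-^2\le Cr_n$ for $|\theta|\le\Delta$. Projecting $t_\theta$ onto $\bK_p$ shows that $B\le Cr_n$ in Lemma~\ref{lem:approx}.

Apply (\ref{eq:expand}) to this single model and its minimizer $\widehat a$, and treat $\Omega^c$ as before. This gives
\[
\E\int_0^1w\|\widehat a_\theta-t_\theta\|_-^2d\theta\le Cr_n.
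\]
The squared norm at $0$ of a polynomial of degree $\ell$ is at most $(\ell+1)^2$ times its mean square over $[-\Delta,\Delta]$. Since $t_0=\rho_0$, the claim follows. \hfill$\square$

\section{Proof of the Minimax Lower Bound}

We prove Theorem~\ref{thm:minimax}(iii).

\emph{Step 1: a base signal with short memory.} For $\lambda\ge1$, the function $(\lambda+\imath\omega)^\beta$ is the Fourier transform of a distribution supported in $[0,\infty)$. On $(0,\infty)$ this distribution equals $t^{-\beta-1}e^{-\lambda t}/\Gamma(-\beta)$, which is zero for integer $\beta$. Fix $\lambda$ so large that its part on $(1/2,\infty)$ has $L^1$ norm at most $1/2$, and remove that part.

The remaining distribution $\nu$ is supported in $[0,1/2]$, and $|\nu^\wedge(\omega)|\asymp|1+\imath\omega|^\beta$ on the closed lower half-plane. By the Paley--Wiener theorem, $1/\nu^\wedge=\gamma^\wedge$ for some $\gamma\in L^2[0,\infty)$. The stationary process $\zeta(t)=\int\gamma(t-v)dW(v)$ therefore satisfies (\ref{eq:sobolev}).

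Convolution with $\gamma(-\cdot)$ is an isomorphism from $\bH$ to $L^2$, and its inverse is convolution with $\nu(-\cdot)$. Both preserve supports in $(-\infty,t]$. The projector $\Pi^\zeta$ of $\zeta$ thus satisfies
\[
\Xi a:=a-\Pi^\zeta a=\nu(-\cdot)*\big\{1_{(0,\infty)}\,(\gamma(-\cdot)*a)\big\}.
\]
In particular, $\Xi$ maps $\bH_{(-\infty,1]}$ into $\bH_{[-1/2,1]}$. The kernel $\rho^\zeta(u)=\Pi^\zeta\delta_u$ is supported in $[-1/2,0]$.

\emph{Step 2: the hypotheses.} Put $k=\lceil r_n^{-1/(2s)}\rceil$ and $p=\lceil r_n^{-1/(2m)}\rceil$, with $p=1$ if $m=\infty$. Then $pk\asymp nr_n$. Let $\psi_1,\dots,\psi_k$ be bumps at scale $1/(8k)$ in $(-1/4,-1/8)$. For an array $\sigma$ of signs and a small $\epsilon>0$, set
\[
g_\sigma=\epsilon\,k^\beta\sqrt{\frac{r_n}{pk}}\;\sum_{j=0}^{p-1}\sum_{l=1}^k\sigma_{jl}\,\tau_{-j}\psi_l.
\]
By Lemma~\ref{lem:sob}(iii), $\|g_\sigma\|_-^2\asymp\epsilon^2r_n$ and $\|g_\sigma\|_{H^{s-\beta}}\le C\epsilon$.

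For independent random signs, $\E\sup_\vartheta|\sum_j\sigma_{jl}e^{\imath j\vartheta}|^2\le Cp\log(2p)$ by the Salem--Zygmund inequality (Kahane, 1985). Hence at least half of all arrays satisfy
\begin{equation}\label{eq:flat}
\sum_{l}\sup_\vartheta\Big|\sum_j\sigma_{jl}e^{\imath j\vartheta}\Big|^2\le Ckp\log(2p).
\end{equation}
A Hamming ball of radius $pk/4$ contains at most a fraction $e^{-pk/8}$ of all arrays. We can therefore pick at least $e^{pk/8}/2$ arrays that satisfy (\ref{eq:flat}) and are at mutual distance at least $pk/4$. Let $\mathcal G$ consist of the corresponding $g_\sigma$ together with $0$. Distinct elements of $\mathcal G$ satisfy $\|g-\tilde g\|_-^2\ge c\epsilon^2r_n$.

Fix a nonzero $\phi\in C_c^\infty(1/8,1/4)$. For $g\in\mathcal G$, define the periodically correlated process
\[
\xi(t)=\zeta(t)+\sum_{i\in\mathbb Z}\phi(t-i)\,\zeta_i(g).
\]
Then $\xi_\theta(a)=\zeta_\theta((I+R_\theta)a)$, where
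\[
R_\theta a=\sum_i\langle a,\tau_{i-\theta}\phi\rangle\,\tau_{i-\theta}g.
\]

\emph{Step 3: the hypotheses belong to $\mathcal P$.} The coefficients $c_i=\langle a,\tau_{i-\theta}\phi\rangle$ satisfy $\sum_ic_i^2\le C\|a\|_-^2$. The coordinates of $R_\theta a$ in the translated bump system are convolutions of $(c_i)$ with the signs. By Lemma~\ref{lem:sob}(iii) and (\ref{eq:flat}),
\[
\|R_\theta\|^2\le C\epsilon^2r_n\log(2p)\to0.
\]
Thus (\ref{eq:sobolev}) holds with a fixed $M$.

The supports of $\phi$ and $g$ are disjoint modulo $1$, so $R_\theta^2=0$. Moreover, $R_\theta$ moves supports only to the left, and by at most $p-1/2$. Hence $\xi$ and $\zeta$ have the same filtration, and
\begin{equation}\label{eq:pert}
\rho_\theta(u)=(I-R_\theta)\Pi^\zeta(I+R_\theta)\delta_u=\delta_u-(I-R_\theta)\,\Xi\,(I+R_\theta)\delta_u.
\end{equation}
The last expression shows that $\rho_\theta\in\bK_p$. In that expression $R_\theta$ acts only on filters supported in $[-1/2,1]$, so a bounded number of its terms contribute. The map $\theta\mapsto\tau_{-\theta}g\in\bH$ has $C^s$ norm at most $C\|g\|_{H^{s-\beta}}$. It follows that
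\[
\|\rho_\cdot-\rho^\zeta\|_{C^s}\le C\epsilon,\qquad\sup_\theta\|\rho_\theta-\rho^\zeta\|_-\le C\epsilon\sqrt{r_n}.
\]
The first bound gives Assumption~\ref{ass:smooth}. For $m=\infty$, Assumption~\ref{ass:memory} holds because $p=1$. For $m<\infty$ it follows from the second bound, since $\sqrt{r_n}\le Cp^{-m}$, $\rho^\zeta\in\bK_1$ and $\rho_\theta\in\bK_p$.

\emph{Step 4: separation and information.} Let $|\theta|\le1/16$. Then $R_\theta\delta_u=\phi(\theta+u)\tau_{-\theta}g$ is supported in $(-\infty,0]$, and $R_\theta$ annihilates both this filter and $\rho^\zeta(u)$. So (\ref{eq:pert}) reduces to
\[
\rho_\theta(u)=\rho^\zeta(u)+\phi(\theta+u)\,\tau_{-\theta}g.
\]
The kernels of distinct hypotheses are therefore at squared distance at least $c\epsilon^2r_n$ at every such $\theta$.

The observed record does not change if $R_0$ is replaced by its partial sum $\widetilde R$ over $|i|\le n+1$. This operator has finite rank and is nilpotent, so $\tr\widetilde R=0$ and $\det(I+\widetilde R)=1$. Give $\bH$ the equivalent inner product defined by the covariance of $\zeta$. The Kullback--Leibler divergence of the law of $\zeta((I+\widetilde R)\,\cdot)$ from that of $\zeta$ is then
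\[
\tfrac12\|\widetilde R\|_{\mathcal S}^2\le Cn\|g\|_-^2\le C\epsilon^2pk.
\]
Restriction to the record can only decrease it. For small $\epsilon$, it is less than $\frac1{16}\log(|\mathcal G|-1)$. By Theorem 2.5 of Tsybakov (2009), every estimator has, under some hypothesis, an error of at least half the separation with probability bounded away from zero. Apply this to the distance at $\theta=0$ and to the $L^2$ distance over $|\theta|\le1/16$. \hfill$\square$

\section{Proofs for a Single Cut}

Let $x$ be as in (\ref{eq:news}), and put $b=\Pi_0x=\int_0^1x(u)\rho_0(u)du$. Then $\cI(h)=\Var(\xi(b)\mid\F_{-h})$. By Lemma~\ref{lem:sob}(iv),
\begin{equation}\label{eq:delay}
\cI(h)\le C\big(\|b-a\|_-^2+h^{2\beta}\|a\|^2\big)\qquad\text{for all }a\in L^2(-\infty,0].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:nofar}}

The curves lie in $H^r[0,1]$ only if the embedding of $H^\beta[0,1]$ into that space is Hilbert--Schmidt, that is, only if $r<\beta-1/2$. Suppose that a FAR model with bounded operators holds in such a space, with $r\ge0$. Then $\E[\xi(x)\mid\F_0]$ is a finite sum of continuous linear functionals of past curves, so $b\in H^{-r}$.

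For $a=K_h*b$, the Fourier transform gives $\|b-a\|_-\le Ch^{\min(1,\beta-r)}$ and $\|a\|\le Ch^{-r}$. Then (\ref{eq:delay}) yields $\cI(h)=o(h)$, which contradicts (\ref{eq:news}). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:barrier}}

Constants may now depend on the signal and on $p$. If $\rho_0\notin\bK_p$, the risk is bounded away from zero. We therefore assume that $\rho_0\in\bK_p$. With $a_\pi=\hr_\pi^{\,*}x$, the Cauchy--Schwarz inequality gives $\cR_0(\hr_\pi)\ge c\|a_\pi-b\|_-^2$.

Write $\D=\D_0$. Define $\bY:L^2[-p,0]\to\R^n$ and vectors $\mathbf b,\mathbf e\in\R^n$ by
\[
\bY a=n^{-1/2}(\xi_t(a))_{t\le n},\qquad\mathbf b=n^{-1/2}(\xi_t(b))_{t\le n},\qquad\mathbf e=n^{-1/2}(\xi_t(x-b))_{t\le n}.
\]
Then $\hD=\bY^*\bY$, and $a_\pi$ lies in the range of $\bY^*$. We first bound the error in the sample, $\|\bY a_\pi-\mathbf b\|$, and then pass to the risk.

\emph{Step 1: population quantities.} For $\alpha>0$, let $a_\alpha$ attain
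\[
A(\alpha)=\min_{a\in L^2[-p,0]}\big\{\E\,\xi(b-a)^2+\alpha\|a\|^2\big\},
\]
and let $N(\alpha)=\tr\{\D(\D+\alpha)^{-1}\}$. We claim that, as $\alpha\downarrow0$,
\begin{equation}\label{eq:AN}
A(\alpha)\asymp\alpha^{1/(2\beta)},\qquad N(\alpha)\asymp\alpha^{-1/(2\beta)}.
\end{equation}
The second relation follows from $\lambda_j\asymp j^{-2\beta}$. The lower bound on $A$ follows from (\ref{eq:delay}) and (\ref{eq:news}).

For the upper bound, note that
\[
\xi_{-h}(\Pi_{-h}x)-\xi(b)=\E[\xi(\tau_{-h}x-x)\mid\F_{-h}]+\big(\E[\xi(x)\mid\F_{-h}]-\E[\xi(x)\mid\F_0]\big)
\]
has variance at most $Ch$. Also $\|\Pi_{-h}x-b\|_-^2\le Ch$ by Assumption~\ref{ass:smooth}. Thus $\|\tau_hb-b\|_-^2\le C|h|$.

Use a smooth cutoff to write $b=b_1+b_2$, with supports in $[-2p/3,0]$ and $[-p,-p/3]$. Both pieces have the same modulus bound. Consequently $\int_{R\le|\omega|\le2R}|b_i^\wedge|^2f\le C/R$ for $R\ge1$. For $h\le1/3$, the function $a=K_h*b_1+K_h(-\cdot)*b_2$ lies in $L^2[-p,0]$ and satisfies $\|a-b\|_-^2\le Ch$. Summing over dyadic $R$ gives
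\[
\|a\|^2\le C\sum_RR^{2\beta-1}(1+hR)^{-2\beta}\le Ch^{1-2\beta}.
\]
Hence $A(h^{2\beta})\le Ch$, and (\ref{eq:AN}) is proved.

\emph{Step 2: three quadratic forms.} Let $U_t=(\D+\alpha)^{-1/2}Y_t$ and $N=N(\alpha)$. By Lemma~\ref{lem:sob}(ii), the covariance of $(U_1,\dots,U_n)$ is at most $C$ times that of $n$ independent copies of $U_1$. Expectations of convex functions can therefore be bounded by passing to independent copies multiplied by $\sqrt C$. With (G2) and (G4), this gives
\begin{align}
\E\|\bY(\D+\alpha)^{-1/2}\|&\le C(1+\sqrt{N/n}),\label{eq:opnorm}\\
\E\|(\D+\alpha)^{-1/2}(\hD-\D)(\D+\alpha)^{-1/2}\|&\le C(\sqrt{N/n}+N/n).\label{eq:relative}
\end{align}
By Gaussian concentration, the norm in (\ref{eq:opnorm}) has variance $O(1/n)$.

Fix $z>0$ and take $\alpha=\alpha_z=(z\sqrt n)^{-2\beta}$. Then $A(\alpha)\asymp1/(z\sqrt n)$ and $N\asymp z\sqrt n$. Put $H_z=\alpha(\bY\bY^*+\alpha)^{-1}$. We claim that, with probability tending to one and with $c_0,C_0$ independent of $z$,
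\begin{equation}\label{eq:forms}
\frac{c_0}z\le\sqrt n\,\langle\mathbf b,H_z\mathbf b\rangle\le\frac{C_0}z,\qquad
c_0z\le\sqrt n\,\langle\mathbf e,(I-H_z)\mathbf e\rangle\le C_0z,
\end{equation}
and that $\sqrt n\,\langle\mathbf e,H_z\mathbf b\rangle\to0$ in probability.

Let $\mathbf d=\mathbf b-\bY a_\alpha$ and $\mathbf s=\bY^*\mathbf d-\alpha a_\alpha$. The normal equation for $a_\alpha$ says that $\E\mathbf s=0$. By (G1) and Lemma~\ref{lem:sob}(ii),
\[
\E\|(\D+\alpha)^{-1/2}\mathbf s\|^2\le CA(\alpha)N/n=O(1/n),\qquad\Var\|\mathbf d\|^2\le CA(\alpha)^2/n.
\]
Since $\langle\mathbf b,H_z\mathbf b\rangle=\min_a\{\|\mathbf b-\bY a\|^2+\alpha\|a\|^2\}$, completing the square gives
\[
\langle\mathbf b,H_z\mathbf b\rangle=\|\mathbf d\|^2+\alpha\|a_\alpha\|^2-\|(\hD+\alpha)^{-1/2}\mathbf s\|^2,\qquad
H_z\mathbf b=\mathbf d-\bY(\hD+\alpha)^{-1}\mathbf s.
\]
By (\ref{eq:relative}), the first expression is $A(\alpha)(1+o_\P(1))$.

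Next let $S=\|(\D+\alpha)^{-1/2}\bY^*\mathbf e\|$. The terms $\xi_t(x-b)U_t$ are martingale differences, so $\E S^2=\sigma^2N/n$ with $\sigma^2=\E\,\xi(x-b)^2>0$. By (G1), (\ref{eq:opnorm}) and Lemma~\ref{lem:sob}(ii), $\Var S=O(1/n)$. As $N\to\infty$, we obtain
\[
\langle\mathbf e,(I-H_z)\mathbf e\rangle=\|(\hD+\alpha)^{-1/2}\bY^*\mathbf e\|^2=(1+o_\P(1))\,\sigma^2N/n.
\]
Finally, $\E\langle\mathbf e,\mathbf d\rangle^2\le CA(\alpha)/n$, and hence
\[
\langle\mathbf e,H_z\mathbf b\rangle=\langle\mathbf e,\mathbf d\rangle-\langle\bY^*\mathbf e,(\hD+\alpha)^{-1}\mathbf s\rangle=O_\P(n^{-3/4}).
\]
This proves the claim.

\emph{Step 3: no monotone weights fit the sample well.} Let $b_j$, $e_j$ and $r_j$ be the coordinates of $n^{1/4}\mathbf b$, $n^{1/4}\mathbf e$ and $n^{1/4}(\bY a_\pi-\mathbf b)$ in the eigenbasis of $\bY\bY^*$ that corresponds to $(\widehat\nu_j)$. With $\pi_j=0$ for zero eigenvalues,
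\[
r_j=\pi_je_j-(1-\pi_j)b_j.
\]
The eigenvalues of $H_z$ are $h_j(z)=\alpha_z/(\widehat\lambda_j+\alpha_z)$, which decrease in $z$. Let $\mathcal J=\{j:\widehat\lambda_j\ge\alpha_1\}$. For $y>1$,
\begin{align*}
h_j(y)&\le2y^{-2\beta}h_j(1)&&\text{if }j\in\mathcal J,\\
1-h_j(1/y)&\le2y^{-2\beta}\{1-h_j(1)\}&&\text{if }j\notin\mathcal J.
\end{align*}
Take $z>y$ and $W_j=h_j(1/z)-h_j(z)\in[0,1]$. Then $W_j\ge h_j(y)-h_j(z)$ and $W_j\ge h_j(1/z)-h_j(1/y)$. Use (\ref{eq:forms}) at the five values $1/z,1/y,1,y,z$. It shows that both $\sum_{j\notin\mathcal J}W_jb_j^2$ and $\sum_{j\in\mathcal J}W_je_j^2$ are at least
\[
c_0/y-2C_0y^{-2\beta}-C_0/z.
\]
Since $2\beta>1$, we can fix $y$ and then $z$ so that this is at least $c_0/(2y)$. In addition,
\[
\sum_jW_j(b_j^2+e_j^2)\le2C_0z,\qquad\sum_jW_jb_je_j=o_\P(1).
\]
None of these statements involves $\pi$.

By monotonicity, either $\pi_j\ge1/2$ on all of $\mathcal J$, or $\pi_j\le1/2$ on all of its complement. In both cases
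\[
\sum_jW_j\big\{\pi_j^2e_j^2+(1-\pi_j)^2b_j^2\big\}\ge\frac{c_0}{8y}.
\]
The term in braces equals $r_j^2+2\pi_j(1-\pi_j)b_je_j$. If $b_je_j\ge0$, it is at most $r_j^2+\frac12b_je_j$. If $b_je_j<0$, it is at most $r_j^2$, and $|r_j|\ge\min(|b_j|,|e_j|)$. In either case it is at most
\[
r_j^2+\tfrac12b_je_j+\tfrac12|r_j|(b_j^2+e_j^2)^{1/2}.
\]
Summing gives $c_0/(8y)\le\|r\|^2+\|r\|\sqrt{C_0z}+o_\P(1)$, uniformly in $\pi$. Thus, with probability tending to one,
\begin{equation}\label{eq:insample}
\inf_\pi\|\bY a_\pi-\mathbf b\|^2\ge cn^{-1/2}.
\end{equation}

\emph{Step 4: from the sample to the risk.} Now let $\alpha=n^{-2\beta}$, so that $N(\alpha)\asymp n$ and $A(\alpha)\asymp1/n$. By (\ref{eq:opnorm}), $\|\bY(\D+\alpha)^{-1/2}\|\le C$ with probability tending to one.

Take bumps $\psi_1,\dots,\psi_{10n}$ at scale $1/(10n)$ in $(-1,0)$, and form the $n\times10n$ matrix $\Psi=(\xi_t(\psi_l))$. By (\ref{eq:sobolev}) and Lemma~\ref{lem:sob}(iii), the covariance of its entries is at least $c\alpha I$. So $\Psi$ has the law of $\sqrt{c\alpha}\,Z+\Psi_0$, where $Z$ has independent standard normal entries and is independent of $\Psi_0$.

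Condition on $\Psi_0$ and restrict the matrix to the kernel of $\Psi_0$, which has dimension at least $9n$. By (G4), the smallest singular value of $\Psi$ is at least $\sqrt{c\alpha n}$ with probability tending to one.

Let $P_\alpha$ be the spectral projector of $\D$ for $[0,\alpha]$. On the two events just described, every $a=\bY^*\mathbf c$ satisfies
\[
\|P_\alpha a\|^2\le2\alpha\|(\D+\alpha)^{-1/2}a\|^2\le C\alpha\|\mathbf c\|^2\le C\sum_l\langle a,\psi_l\rangle^2.
\]
Put $v=a-a_\alpha$. By Lemma~\ref{lem:sob}(iii) and duality, $\alpha\sum_l\langle v,\psi_l\rangle^2\le C\|v\|_-^2$. Also $\sum_l\langle a_\alpha,\psi_l\rangle^2\le\|a_\alpha\|^2$. Therefore
\[
\alpha\|v\|^2\le\langle v,\D v\rangle+2\alpha\|P_\alpha a\|^2+2\alpha\|a_\alpha\|^2\le C\{\|v\|_-^2+A(\alpha)\}.
\]
It follows that
\[
\|\bY v\|^2\le C\langle v,(\D+\alpha)v\rangle\le C\{\|a-b\|_-^2+A(\alpha)\}.
\]
Since $\E\|\mathbf b-\bY a_\alpha\|^2\le A(\alpha)$, we conclude that
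\[
\|\bY a-\mathbf b\|^2\le C\|a-b\|_-^2+O_\P(1/n),
\]
uniformly over $a$ in the range of $\bY^*$. Together with (\ref{eq:insample}), this proves the theorem. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antoniadis, A., Paparoditis, E. and Sapatinas, T. (2006). A functional wavelet-kernel approach for time series prediction. \emph{J. R. Stat. Soc. B} 68, 837--857.

Aue, A., Norinho, D. D. and H\"ormann, S. (2015). On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.} 110, 378--392.

Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. \emph{Ann. Statist.} 29, 839--875.

Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.

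Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 1--16.

Caponera, A. and Panaretos, V. M. (2022). On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

Edmunds, D. E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

Gardner, W. A. (1993). Cyclic Wiener filtering: theory and method. \emph{IEEE Trans. Commun.} 41, 151--163.

Goldenshluger, A. and Zeevi, A. (2001). Nonasymptotic bounds for autoregressive time series modeling. \emph{Ann. Statist.} 29, 417--444.

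Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71, 889--925.

Hurd, H. L. and Miamee, A. (2007). \emph{Periodically Correlated Random Sequences}. Wiley.

Jones, R. H. and Brelsford, W. M. (1967). Time series with periodic structure. \emph{Biometrika} 54, 403--408.

Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.

Kokoszka, P. and Reimherr, M. (2013). Determining the order of the functional autoregressive model. \emph{J. Time Series Anal.} 34, 116--129.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303, 289--292.

Mas, A. (2007). Weak convergence in the functional autoregressive model. \emph{J. Multivariate Anal.} 98, 1231--1261.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

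Mollenhauer, M., M\"ucke, N. and Sullivan, T. J. (2022). Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

Niu, Y., Zhao, Y., Chen, Z. and Wang, C. D. (2025). Asymptotic theory for regularized estimation in functional time series models. arXiv:2506.05922.

Samuelson, P. A. (1965). Proof that properly anticipated prices fluctuate randomly. \emph{Industrial Management Review} 6, 41--49.

Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. \emph{Ann. Statist.} 8, 147--164.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zhao, Y. (2026). Functional autoregression without truncation: a continuous-regularization approach. arXiv:2604.25205.

\endgroup
\end{document}
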